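# On the Cost of Overestimating the Rank in One-Step, Single-Output Subspace Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace predictor is locally Lipschitz in the chordal distance between the true behavior and an estimate of the same dimension. We determine how far this extends to estimates of larger dimension, for one-step prediction of a single output from $N$ past samples. If $N$ exceeds the system order, one extra dimension already allows unbounded errors at arbitrarily small principal angles. Stationarity restores a bound, at a price that we identify up to a polynomial factor. Over all rank-$k$ truncations of scalar Toeplitz covariances, the worst sensitivity constant lies between $\Gamma=\binom{N+k}{k}/\binom Nk$ and $640k^4\log_2^2(2k)\,\Gamma$. It is also at least $k/(6+\log k)$, however long the window. For systems with inputs and no poles on the unit circle, analogous bounds hold in the limit of small stationary output noise, with $k$ the excess rank.

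## I. Introduction

The subspace predictor [2] computes future outputs from a subspace of trajectories. With noisy data this subspace is usually obtained from a truncated singular value decomposition (SVD), so a rank must be chosen. When the system order is unknown, it is tempting to keep a few singular vectors too many.

Jin and Coulson [1] bound the prediction error by the chordal distance between the true and estimated behaviors, provided the dimensions agree. The truncated-SVD bound of [3] also uses the correct rank. It is suggested in [1] that unequal dimensions can be treated with the metrics of [4], [5], and this is left open.

The difficulty lies in the factor $\sigma_{\min}(\hat M)^{-2}$ of [1, Theorem 2]. For scalar signals, this is the squared norm of the minimum-norm filter of [6]. It also equals $1/(1-\nu^2)$, where $\nu^2$ is the verticality coefficient of singular spectrum analysis [7]. When the estimate is spanned by sinusoids, bounding it is a problem on exponential sums, studied in [8]–[10]. The leading eigenvectors of a general Toeplitz covariance, however, need not span a behavior. In that case the only earlier a priori bound we know is $\binom{2N}{N}$, which follows from the location of the zeros of extreme eigenvectors [11].

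We make two contributions. First, we show that the suggested metric extension is impossible (Proposition 1). Second, for stationary data we determine the worst-case constant up to a factor polynomial in the rank, with no dependence on the noise spectrum or on the size of an eigenvalue gap. Theorem 1 treats scalar signals at every noise level, and Theorem 2 treats systems with inputs at small noise. All results concern one output and one prediction step.

Section II states the problem, Section III proves the main results, and Section IV shows that the exponential factor appears in actual prediction errors.

*Notation:* Boldface letters denote subspaces. The orthogonal projectors onto $\mathbf U$ and $\hat{\mathbf U}^\perp$ are $\Pi$ and $\hat\Pi^\perp$. For $\dim\hat{\mathbf U}\ge\dim\mathbf U$, let $\delta(\mathbf U,\hat{\mathbf U})=\|\hat\Pi^\perp\Pi\|_F$. This is the Euclidean norm of the sines of the principal angles, and it equals the chordal distance when the dimensions agree. We identify $q\in\mathbb R^\ell$ with the polynomial $\sum_{t=0}^{\ell-1}q_tz^t$, and write $\|q\|_W^2=q^\top Wq$. Divided differences are denoted $h[x,y]$, with $h[x,x]=h'(x)$. For $1\le k\le N$, put
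$$\Gamma(k,N)=\frac{\binom{N+k}{k}}{\binom Nk}=\prod_{j=1}^k\frac{N+j}{N+1-j}.$$
The inequalities $2\frac{x-y}{x+y}\le\log\frac xy\le\frac{x-y}y$ for $x\ge y>0$ give
$$\frac{k^2}{N+1}\le\log\Gamma(k,N)\le\frac{k^2}{N+1-k}.\tag{1}$$

## II. Problem Statement

Consider an observable system of order $n$, with $m\ge0$ inputs and one output:
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t).\tag{2}$$
Fix $T_{\rm ini}=N\ge n$ and $T_{\rm f}=1$. The trajectories on $[0,N]$ form a subspace $\mathbf U$ of dimension $r=m(N+1)+n$. Write a trajectory as $\xi=(b,y)$, where $y=y(N)$ and $b$ collects all other entries. Let $e$ be the unit vector of the last coordinate. Observability gives $e\notin\mathbf U$.

**Definition 1.** Let $\hat U$ be an orthonormal basis of a subspace $\hat{\mathbf U}$. Denote its last row by $\hat U_{y_{\rm f}}$ and its remaining rows by $\hat M$. The *subspace predictor* and its *sensitivity constant* are
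$$\mathcal S(\hat{\mathbf U},b)=\hat U_{y_{\rm f}}\hat M^\dagger b,\qquad \Lambda(\hat{\mathbf U})=\|\hat\Pi^\perp e\|^{-2}.$$

The next lemma explains the name.

**Lemma 1.** Let $e\notin\hat{\mathbf U}$ and $\dim\hat{\mathbf U}\ge r\ge1$. Then $\Lambda(\hat{\mathbf U})=\sigma_{\min}(\hat M)^{-2}$, and every $(b,y)\in\mathbf U$ satisfies
$$|\mathcal S(\hat{\mathbf U},b)-y|\le\sqrt{\Lambda(\mathbf U)\Lambda(\hat{\mathbf U})}\;\delta(\mathbf U,\hat{\mathbf U})\,\|b\|.\tag{3}$$
The ratio of the two sides comes arbitrarily close to one in every neighborhood of any $\hat{\mathbf U}_0\supseteq\mathbf U$ with $e\notin\hat{\mathbf U}_0$.

*Proof.* Since $\hat M^\top\hat M=I-\hat U_{y_{\rm f}}^\top\hat U_{y_{\rm f}}$, we have $\sigma_{\min}(\hat M)^2=1-\|\hat U_{y_{\rm f}}\|^2=\|\hat\Pi^\perp e\|^2$ and $\hat U_{y_{\rm f}}\hat M^\dagger=\Lambda(\hat{\mathbf U})\hat U_{y_{\rm f}}\hat M^\top$. Hence, for $\xi=(b,y)$,
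$$y-\mathcal S(\hat{\mathbf U},b)=\Lambda(\hat{\mathbf U})\,e^\top\hat\Pi^\perp\xi.\tag{4}$$
For $\xi\in\mathbf U$ we have $\|\hat\Pi^\perp\xi\|\le\delta\|\xi\|$ and $\|\xi\|^2\le\Lambda(\mathbf U)\|b\|^2$, which gives (3).

For sharpness, take a unit $\xi\in\mathbf U$ with $\Lambda(\mathbf U)\|b\|^2=1$, and let $\eta$ be the unit vector along $\hat\Pi_0^\perp e$. Rotate $\hat{\mathbf U}_0$ by an angle $\varphi$ in the plane of $\xi$ and $\eta$. Then $\delta=\sin\varphi$ and $\hat\Pi^\perp\xi=\sin\varphi\,(\xi\sin\varphi-\eta\cos\varphi)$. Now let $\varphi\downarrow0$ in (4). ∎

For equal dimensions, a small $\delta$ forces $\Lambda(\hat{\mathbf U})$ to be close to $\Lambda(\mathbf U)$. One extra dimension removes all such control.

**Proposition 1.** Let $1\le k\le N-n$, and let $(b,y)\in\mathbf U$ be nonzero. For every $\epsilon>0$ and every $\hat y\in\mathbb R$, there is a subspace $\hat{\mathbf U}\not\ni e$ of dimension $r+k$ with $\delta(\mathbf U,\hat{\mathbf U})\le\epsilon$ and $\mathcal S(\hat{\mathbf U},b)=\hat y$.

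*Proof.* The vector $b$ lies in a space of dimension $r+N-n>r$. So there is an $r$-dimensional $\mathbf U'$ within distance $\epsilon$ of $\mathbf U$ whose block $M'$ is injective and satisfies $b\notin\operatorname{im}M'$. Choose $b_1=b,b_2,\dots,b_k$ independent modulo $\operatorname{im}M'$, and adjoin the vectors $(b_i,\hat y)$ to $\mathbf U'$. The resulting subspace does not contain $e$. It contains $(b,\hat y)$, so it predicts $\hat y$ by (4). Finally, enlarging $\mathbf U'$ cannot increase $\delta$. ∎

The metrics of [4], [5] depend only on the principal angles and the difference in dimension. Thus, if $N>n$, the error is unbounded on every open metric ball about $\mathbf U$ that contains a subspace of larger dimension.

A finite record can also give $\Lambda=\infty$. Suppose the Hankel matrix spans $\mathbf U$ even without its last column. Any perturbation of the final output sample then changes its image to $\mathbf U\oplus\operatorname{span}(e)$.

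That perturbation singles out one instant, which suggests assuming stationarity. The left singular vectors of a Hankel matrix are the eigenvectors of its row covariance $\Sigma$. For a scalar signal, $\Sigma$ is Toeplitz in the long-record limit of stationary ergodic data, and for periodic data averaged over whole periods. It is also Toeplitz when it is built from sample autocovariances.

**Problem 1.** For stationary data, how large can $\Lambda$ be when the SVD is truncated at a rank that need not be the true one?

## III. Worst-Case Sensitivity

We begin with $m=0$. Let $\Lambda^*(k,N)$ be the supremum of $\Lambda(\hat{\mathbf U})$, where $\hat{\mathbf U}$ is spanned by the $k$ leading eigenvectors of a real positive semidefinite Toeplitz matrix of size $N+1$. We require only that the $k$th and $(k+1)$st eigenvalues differ, so that $\hat{\mathbf U}$ is well defined.

**Theorem 1.** For all $1\le k\le N$,
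$$\max\Big\{\Gamma(k,N),\ \frac{k}{6+\log k}\Big\}\le\Lambda^*(k,N)\le640\,k^4\log_2^2(2k)\,\Gamma(k,N).$$
If $N\ge8k^2$, then also $\Lambda^*(k,N)\le324\,k^2\log_2^2(2k)$.

Together with (3), the upper bound extends the error bound of [1] to every truncation rank $n\le k\le N$ in this setting. By (1), the worst-case constant is polynomial in $N$ exactly when $k=O(\sqrt{N\log N})$.

For fixed $k$, the constant is bounded uniformly in $N$. A long window nevertheless does not make a large rank harmless: $\Gamma(k,N)\to1$ as $N\to\infty$, whereas $\Lambda^*$ remains at least of order $k/\log k$.

To cover systems with inputs as well, we prove a weighted version. Let $w=\sum_{|j|\le d}w_jz^j$ be a real, even trigonometric polynomial with $0<w_-\le w\le w_+$ on the unit circle. Let $W=(w_{s-t})_{s,t=0}^{\ell-1}$, so that $w_-I\preceq W\preceq w_+I$. For $1\le k<\ell$, put
$$\tau=\frac1{w_-}\sum_j|jw_j|,\qquad\bar\ell=\ell+\tau,\qquad J=\log_2(2k).$$
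Given a real symmetric Toeplitz matrix $T$, write $Tv_i=\lambda_iWv_i$, with $\lambda_1\ge\dots\ge\lambda_\ell$ and the $v_i$ orthonormal for $W$. Assume $\lambda_k>\lambda_{k+1}$, and define
$$\omega_i=v_i(0)^2,\qquad\omega=\sum_{j>k}\omega_j,\qquad\Omega=\sum_{i=1}^\ell\omega_i=(W^{-1})_{00}\ge1/w_+.$$
Adding a multiple of $W$ to $T$ leaves these quantities unchanged.

**Proposition 2.** Let $c_w=w_-^4/((2d+1)w_+^3)$. Then
$$c_w\max\Big\{\Gamma(k,\ell-1),\frac k{6+\log k}\Big\}\le\sup_T\frac1\omega\le640\,w_+(1+\tau)^2k^4J^2\,\Gamma(k,\ell-1).$$
If $\bar\ell\ge8k(k+\tau)$, then also $1/\omega\le324\,w_+k^2J^2$.

The proof uses three ingredients, developed next.

### A. A filter that suppresses the leading eigenvalues

We first bound the norm of a filter with prescribed zeros. Estimates of this type underlie [8], [9]. The Mahler measure $\mathsf M(F)$ is the geometric mean of $|F|$ on the unit circle. We use Mahler's inequality $\mathsf M(F')\le(\deg F)\,\mathsf M(F)$ [12]. Removing blocks of coefficients by differentiation is a device also used in [13].

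**Lemma 2.** Let $a$ be a real polynomial of degree at most $k\le N$, with $a(0)=1$ and no zeros in the open unit disc. Then
$$\min\{\|aq\|^2:\ q(0)=1,\ \deg q\le N-k\}\le\Gamma(k,N),$$
with equality for $a=(1-z)^k$.

*Proof.* Minimize over complex $q$. The minimizer is unique, hence real. Put $f=aq$ and $E=\|f\|^2$. If $q$ had a zero $z_0$ in the open disc, replacing the factor $1-z/z_0$ by $1-\bar z_0z$ would reduce the norm. Therefore $\mathsf M(f)=\mathsf M(a)=1$.

Optimality gives $\langle z^ja,f\rangle=0$ for $1\le j\le N-k$, and hence $\langle a,f\rangle=E$. Consider $F(z)=z^Nf(1/z)a(z)$, which has degree at most $N+k$ and Mahler measure one. Its coefficients in degrees $k,\dots,N-1$ vanish, and its coefficient in degree $N$ is $E$. The lowest term of $F^{(k)}$ is thus $E\frac{N!}{(N-k)!}z^{N-k}$. Jensen's formula and Mahler's inequality give
$$E\frac{N!}{(N-k)!}\le\mathsf M(F^{(k)})\le\frac{(N+k)!}{N!},$$
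that is, $E\le\Gamma(k,N)$.

If $a=(1-z)^k$, then $F$ has degree $N+k$, has leading coefficient $\pm1$, and is divisible by $(1-z)^{2k}$. So $F^{(k)}$ is a constant multiple of $z^{N-k}(1-z)^k$. Its lowest and highest coefficients have the same modulus, which gives equality. ∎

The next lemma applies the classical invariant-subspace argument for indefinite inner products [14].

**Lemma 3.** If $\lambda_k>0>\lambda_{k+1}$, there is $f\in\mathbb R^\ell$ with $f(0)=1$, $f^\top Tf\le0$ and $\|f\|^2\le\Gamma(k,\ell-1)$.

*Proof.* The form $T$ is nondegenerate, with $k$ positive squares. Since $T$ is Toeplitz, multiplication by $z$ preserves the form on polynomials of degree at most $\ell-2$. By Witt's extension theorem, it extends to a $T$-isometry $V$ of $\mathbb R^\ell$.

The $T$-nonpositive subspaces of dimension $\ell-k$ are the graphs of contractions from the negative part to the positive part. They therefore form a space homeomorphic to a compact convex set, on which $V$ acts continuously. Brouwer's theorem gives an invariant subspace $\mathbf N$ of this kind.

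The map $V$ is multiplication by $z$ modulo the polynomial $z^\ell-V(z^{\ell-1})$, so its invariant subspaces are ideals. Hence $\mathbf N=\{\tilde aq:\deg q\le\ell-1-k\}$ for some $\tilde a$ of degree $k$.

Reflect in the unit circle the zeros of $\tilde a$ that lie in the open disc, deleting those at the origin. Normalize the result to $a(0)=1$. Then $|a|$ is a constant multiple of $|\tilde a|$ on the circle. A Toeplitz form depends only on the modulus of its argument on the circle, so $T$ is also nonpositive on the multiples $aq$. Now apply Lemma 2. ∎

### B. A trace identity for the end weights

Lemma 3 alone does not bound $\omega$. A tiny component of $f$ along a very negative eigenvalue could account for $f^\top Tf\le0$. The following identity shows that such an eigenvalue itself forces weight onto the indices $j>k$.

Let $Z$ be the matrix with entries $(s+t+\tau)w_{s-t}$. Put $g_i=v_i(0)v_i$ and $\zeta_{ij}=g_i^\top Zg_j$. The vectors $g_i$ are $W$-orthogonal, with $\|g_i\|_W^2=\omega_i$.

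**Lemma 4.** We have $0\preceq Z\preceq2\bar\ell W$. For every real function $h$ that is differentiable at the eigenvalues,
$$\sum_{i,j=1}^\ell h[\lambda_i,\lambda_j]\,(\omega_i+\zeta_{ij})=\bar\ell\sum_{i=1}^\ell h'(\lambda_i)\,\omega_i.\tag{5}$$

*Proof.* Write $s+t=2\min(s,t)+|s-t|$. The matrix $(\min(s,t)w_{s-t})$ is positive semidefinite by the Schur product theorem. The matrix $(|s-t|w_{s-t})$ has norm at most $\tau w_-$. Thus $Z\succeq0$. Reversing the indices turns $Z$ into $2(\bar\ell-1)W-Z$, which proves the upper bound.

Let $H=T-\lambda W$ with $\lambda<\lambda_\ell$, so that $H\succ0$. Let $c=(c_0,\dots,c_{\ell-1})$ be the first column of $H^{-1}$, and set $c_\ell=0$. The Gohberg–Semencul formula [15] states that, for $j\ge0$,
$$c_0(H^{-1})_{s,s+j}=\sum_{t=0}^s\big(c_tc_{t+j}-c_{\ell-t-j}c_{\ell-t}\big).$$
Summing over $0\le s\le\ell-1-j$ gives $\sum_t(\ell-2t-j)c_tc_{t+j}$. Weighting the diagonals by the entries of $W$, we obtain
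$$c_0\operatorname{tr}(WH^{-1})=c^\top(\bar\ell W-Z)c.$$
Since $H^{-1}=\sum_iv_iv_i^\top/(\lambda_i-\lambda)$, this is the identity of rational functions
$$\sum_{i,j}\frac{\omega_i+\zeta_{ij}}{(\lambda_i-\lambda)(\lambda_j-\lambda)}=\bar\ell\sum_i\frac{\omega_i}{(\lambda_i-\lambda)^2}.$$
Multiplying by a polynomial $h(\lambda)$ and summing residues proves (5) for polynomials. Hermite interpolation gives the general case. ∎

We estimate the cross terms in (5) by the dyadic decomposition familiar from triangular truncation [16].

**Lemma 5.** For $i\le k<j$, let $\rho_{ij}\in[0,1]$ be nondecreasing in $i$. Then, for all real $\alpha_i$,
$$\Big|\sum_{i\le k<j}\alpha_i\rho_{ij}\zeta_{ij}\Big|\le\bar\ell J\Big(\omega\sum_{i\le k}\alpha_i^2\omega_i\Big)^{1/2}.$$

*Proof.* Lemma 4 gives $-\bar\ell W\preceq Z-\bar\ell W\preceq\bar\ell W$. Hence $|f^\top Zg|\le\bar\ell\|f\|_W\|g\|_W$ whenever $f$ and $g$ are $W$-orthogonal.

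Each column of $\rho$ is a nonnegative combination, of total weight at most one, of indicators of final segments of $\{1,\dots,k\}$. Counting back from $k$, split each segment into dyadic intervals, at most one of each length. At most $J$ lengths occur. Thus $\rho_{ij}=\sum_I\mathbf 1_I(i)\beta_{Ij}$, where $\beta_{Ij}\ge0$ and, for each $j$, the $\beta_{Ij}$ sum to at most one over intervals of a fixed length.

By Cauchy–Schwarz, the intervals of one length contribute at most
$$\bar\ell\sum_I\Big(\sum_{i\in I}\alpha_i^2\omega_i\Big)^{1/2}\Big(\sum_{j>k}\beta_{Ij}^2\omega_j\Big)^{1/2}\le\bar\ell\Big(\omega\sum_{i\le k}\alpha_i^2\omega_i\Big)^{1/2}.$$
Summing over the lengths completes the proof. ∎

### C. Two unfavorable spectra

The first example is a cluster of tones. The second is a noise floor with a narrow notch, inside which $k$ faint tones remain.

We use a standard perturbation fact for symmetric matrices [17, Ch. II].

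**(P)** The eigenvalues of $H_0+\varepsilon H_1$ that tend to zero as $\varepsilon\downarrow0$ have the form $\varepsilon\mu+o(\varepsilon)$, where $\mu$ runs over the eigenvalues of the compression of $H_1$ to $\ker H_0$. The total eigenspace associated with each $\mu$ converges to the corresponding eigenspace of that compression.

This also applies to the pair $(T,W)$, after congruence by $W^{-1/2}$.

**Lemma 6.** We have $\sup_T1/\omega\ge w_-\Gamma(k,\ell-1)$. If $k\ge9$ and $\ell\ge2k$, then also $\sup_T1/\omega\ge c_wk/(6+\log k)$.

*Proof.* Let $c$ be the first column of $W^{-1}$, so that $q(0)=c^\top Wq$. For a subspace $\mathbf K$, let $\omega(\mathbf K)$ be the squared $W$-norm of the $W$-orthogonal projection of $c$ onto $\mathbf K$. Equivalently,
$$\omega(\mathbf K)=\max\{q(0)^2:\ q\in\mathbf K,\ \|q\|_W\le1\}.$$
This quantity is continuous in $\mathbf K$ and additive over $W$-orthogonal sums. Moreover, $\omega=\omega(\operatorname{span}\{v_j:j>k\})$.

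For a conjugation-closed finite subset $\mathcal Z$ of the unit circle, define the Toeplitz matrix $T_{\mathcal Z}$ by
$$q^\top T_{\mathcal Z}q=\sum_{z\in\mathcal Z}|q(z)|^2.$$

*Tones.* Take $T=T_{\mathcal Z}$ with $|\mathcal Z|=k$. It has rank $k$, so $\omega=\omega(\ker T_{\mathcal Z})$. As the points of $\mathcal Z$ tend to $1$, the kernel tends to the space of multiples of $(1-z)^k$. The equality case of Lemma 2 gives the first claim.

*Tones in a notch.* Let $\varphi=(\log k)/k$, and let $\mathcal G$ consist of the solutions of $z^\ell=-1$ with $|\arg z|<\varphi$. Then $|\mathcal G|\le1+\ell\varphi/\pi$, and in particular $|\mathcal G|+k\le\ell$. Choose a set $\mathcal Z$ of $k$ points near $1$, disjoint from $\mathcal G$, and put
$$T=-T_{\mathcal G}+\varepsilon T_{\mathcal Z},\qquad\mathbf K_1=\ker T_{\mathcal G},\qquad\mathbf K_2=\ker T_{\mathcal G\cup\mathcal Z}.$$
By (P), we have $\lambda_k>\lambda_{k+1}$ for small $\varepsilon$, and the leading eigenspace tends to the $W$-orthogonal complement of $\mathbf K_2$ in $\mathbf K_1$. Therefore
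$$\omega\to\operatorname{dist}_W(c,\mathbf K_1)^2+\omega(\mathbf K_2).\tag{6}$$
We estimate both terms using $\|q\|^2=\ell^{-1}\sum_{z^\ell=-1}|q(z)|^2$, which holds for $\deg q<\ell$.

The Fourier coefficients of the function $wc$ are supported in $[-d,\ell-1+d]$ and vanish at $1,\dots,\ell-1$. So at most $2d+1$ of them are nonzero. Their Euclidean norm is at most $w_+\|c\|\le w_+/w_-$. Hence $|c|\le\sqrt{2d+1}\,w_+/w_-^2$ on the circle. Setting the values of $c$ on $\mathcal G$ to zero now gives
$$\operatorname{dist}_W(c,\mathbf K_1)^2\le\frac{w_+}{\ell}\sum_{z\in\mathcal G}|c(z)|^2\le\frac1{c_w}\Big(\frac1\ell+\frac{\log k}{\pi k}\Big).$$

Next let $\mathcal Z$ tend to $1$. Every $q$ in the limit of $\mathbf K_2$ vanishes on $\mathcal G$ and is divisible by $(1-z)^k$. With $\mathsf C_k$ the Chebyshev polynomial of degree $k$, put
$$R(z)=\mathsf C_k\Big(-\mathrm i\tan(\varphi/2)\,\frac{1+z}{1-z}\Big).$$
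Then $Rq$ is a polynomial of degree less than $\ell$. Also $|R|\le1$ at the points of the circle with $|\arg z|\ge\varphi$, and $q$ vanishes at the remaining solutions of $z^\ell=-1$. Thus $|R(0)q(0)|\le\|Rq\|\le\|q\|$. Since $\operatorname{arsinh}(\tan x)\ge x$,
$$|R(0)|^2\ge\sinh^2(k\varphi/2)=\frac{(k-1)^2}{4k}.$$
In the limit, $\omega(\mathbf K_2)\le4k/(w_-(k-1)^2)$. Since $c_w\le w_-$, (6) yields
$$\inf_T\omega\le\frac1{c_wk}\Big(\frac12+\frac{\log k}\pi+\frac{4k^2}{(k-1)^2}\Big)\le\frac{6+\log k}{c_wk}.$$
∎

### D. Proofs of Proposition 2 and Theorem 1

The lower bound in Proposition 2 follows from Lemma 6. In the excluded cases, $k\le8$ or $\ell<2k$, inequality (1) already gives $\Gamma(k,\ell-1)\ge k/(6+\log k)$.

For the upper bounds, shift $T$ by a multiple of $W$ so that $\lambda_k>0>\lambda_{k+1}$. For $i\le k<j$, put
$$\vartheta_{ij}=\frac{|\lambda_j|}{\lambda_i+|\lambda_j|}.$$
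Both $\vartheta_{ij}$ and $\vartheta_{ij}/\vartheta_{i\ell}$ lie in $[0,1]$ and are nondecreasing in $i$.

*Step 1: every window.* Apply (5) with $h(\lambda)=\min(\lambda,0)$:
$$(\ell-k)\omega+\sum_{j,j'>k}\zeta_{jj'}+\sum_{i\le k<j}\vartheta_{ij}(\omega_i+\omega_j+2\zeta_{ij})=\bar\ell\omega.$$
The second term is nonnegative because $Z\succeq0$. Let $S=\sum_{i\le k}\vartheta_{i\ell}\omega_i$. Lemma 5, with $\alpha_i=\vartheta_{i\ell}$ and $\rho_{ij}=\vartheta_{ij}/\vartheta_{i\ell}$, gives
$$S\le(k+\tau)\omega+2\bar\ell J\sqrt{S\omega}\le(\bar\ell-1)\omega+\tfrac12S+2\bar\ell^2J^2\omega.$$
Consequently,
$$S+\omega\le5\bar\ell^2J^2\omega.\tag{7}$$

Expand the polynomial from Lemma 3 as $f=\sum_i\pi_iv_i$. The inequality $f^\top Tf\le0$ implies $\sum_{i\le k}\lambda_i\pi_i^2\le|\lambda_\ell|\,\|f\|_W^2$. By Cauchy–Schwarz,
$$1=f(0)^2\le(S+\omega)\Big(\sum_{i\le k}\frac{\pi_i^2}{\vartheta_{i\ell}}+\sum_{j>k}\pi_j^2\Big)\le2(S+\omega)\|f\|_W^2.$$
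Combining this with (7), we obtain $\omega>0$ and
$$1/\omega\le10\,w_+\bar\ell^2J^2\,\Gamma(k,\ell-1).\tag{8}$$

*Step 2: long windows.* For $s>0$, let $h(\lambda)=s\lambda/(s+\lambda)$ for $\lambda>0$, and $h(\lambda)=\lambda$ otherwise. Put $\gamma_i=s/(s+\lambda_i)$ for $i\le k$, and $\gamma_i=1$ for $i>k$.

If $i$ and $j$ lie on the same side of the cut, then $h[\lambda_i,\lambda_j]=\gamma_i\gamma_j$. If $i\le k<j$, then $h[\lambda_i,\lambda_j]=\gamma_i\gamma_j+(1-\gamma_i)\vartheta_{ij}$. Hence (5) reads
$$\sum_j\gamma_j\sum_i\gamma_i\omega_i+\sum_{i,j}\gamma_i\gamma_j\zeta_{ij}+\sum_{i\le k<j}(1-\gamma_i)\vartheta_{ij}(\omega_i+\omega_j+2\zeta_{ij})=\bar\ell\sum_i\gamma_i^2\omega_i.$$
Using $\sum_j\gamma_j\ge\ell-k$, the positivity of $Z$, and Lemma 5, we get
$$\sum_i\gamma_i(1-\gamma_i)\omega_i\le\frac{k+\tau}{\bar\ell}\,\Omega+2J\sqrt{\Omega\omega}.$$
For $s=\lambda_i$ with $i\le k$, the left side is at least $\omega_i/4$. Summing over these $k$ choices gives
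$$\Omega-\omega\le\frac{4k(k+\tau)}{\bar\ell}\,\Omega+8kJ\sqrt{\Omega\omega}.$$
Suppose $\bar\ell\ge8k(k+\tau)$. Since $\omega\le\sqrt{\Omega\omega}$, we obtain $\Omega/2\le9kJ\sqrt{\Omega\omega}$. Thus $1/\omega\le324\,w_+k^2J^2$, which implies both upper bounds.

Otherwise $\bar\ell<8(1+\tau)k^2$, and (8) gives the stated bound. This proves Proposition 2.

For Theorem 1, take $w\equiv1$ and $\ell=N+1$, so that $d=\tau=0$ and $c_w=w_+=1$. Reversing time preserves a symmetric Toeplitz matrix and sends $e$ to the constant coefficient. Therefore $\Lambda(\hat{\mathbf U})=1/\omega$. Positive semidefiniteness is no restriction, because adding a multiple of $I$ preserves the eigenvectors and their order. ∎

### E. Systems with inputs

We now allow any number of inputs and place the noise on the output, as in [1], [3]. Let the noise-free covariance $\Sigma_0$ be any positive semidefinite matrix with image $\mathbf U$. Stationary output noise that is uncorrelated with the noise-free data gives the covariance $\Sigma_0+\varepsilon\Sigma_1$. Here $\Sigma_1$ has a positive semidefinite Toeplitz output block and is zero elsewhere.

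Let $\hat{\mathbf U}_\varepsilon$ be spanned by the $r+k$ leading eigenvectors, so that $k$ is now the *excess* rank. Call $\Sigma_1$ *admissible* if the $k$th and $(k+1)$st eigenvalues of its compression to $\mathbf U^\perp$ differ.

**Theorem 2.** Suppose that $A$ in (2) has no eigenvalue on the unit circle, and let $1\le k\le N-n$. For every admissible $\Sigma_1$, we have $\delta(\mathbf U,\hat{\mathbf U}_\varepsilon)=O(\varepsilon)$, and $\Lambda(\hat{\mathbf U}_\varepsilon)$ converges as $\varepsilon\downarrow0$. There are constants $c_1,c_2>0$, depending only on the system, such that
$$c_1\max\Big\{\Gamma(k,N-n),\frac k{6+\log k}\Big\}\le\sup_{\Sigma_1}\ \lim_{\varepsilon\downarrow0}\Lambda(\hat{\mathbf U}_\varepsilon)\le c_2\,k^4\log_2^2(2k)\,\Gamma(k,N-n),$$
where the supremum is over admissible $\Sigma_1$.

*Proof.* Let $a(z)=\det(I-zA)$. By the Cayley–Hamilton theorem, there is a vector polynomial $\beta$ of degree at most $n$ such that every trajectory satisfies
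$$\sum_ja_jy(t-j)=\sum_j\beta_j^\top u(t-j),\qquad n\le t\le N.$$
Put $\ell=N-n+1=\dim\mathbf U^\perp$. For $q\in\mathbb R^\ell$, let $Qq$ be the vector representing the functional
$$(u,y)\mapsto\sum_j(aq)_j\,y(N-j)-\sum_j(\beta q)_j^\top u(N-j).$$
The map $Q$ is injective and takes values in $\mathbf U^\perp$, so its image is $\mathbf U^\perp$. Moreover, $e^\top Qq=q(0)$.

The matrix $W=Q^\top Q$ is Toeplitz, with symbol $w=|a|^2+\|\beta\|^2>0$. This symbol does not depend on $N$ or $k$. If the noise has spectral measure $\mu$, then $T=Q^\top\Sigma_1Q$ is the Toeplitz matrix of $|a|^2d\mu$.

The vectors $Qv_i$ thus form an orthonormal eigenbasis of the compression of $\Sigma_1$ to $\ker\Sigma_0=\mathbf U^\perp$. By (P), $\hat{\mathbf U}_\varepsilon^\perp$ tends to $\operatorname{span}\{Qv_j:j>k\}$. Hence $\Lambda(\hat{\mathbf U}_\varepsilon)\to1/\omega$. The span of the $r$ leading eigenvectors lies in $\hat{\mathbf U}_\varepsilon$ and is within $O(\varepsilon)$ of $\mathbf U$, so $\delta=O(\varepsilon)$.

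Finally, every real symmetric Toeplitz matrix occurs as $T$, up to a multiple of $W$. Indeed, if $\phi$ is its trigonometric polynomial symbol, then $(\phi+\kappa w)/|a|^2$ is a positive, bounded spectral density for large $\kappa$. Proposition 2 gives both inequalities. ∎

## IV. Worked Example

Lemma 1 shows that $\Lambda$ gives the correct constant against arbitrary subspace perturbations. We now check that nearly white stationary noise alone can produce the exponential factor.

Consider $y(t+1)=y(t)$, whose behavior is $\mathbf U=\operatorname{span}(\mathbf 1)$. Fix an even rank $2\le k\le N-1$ and any $\varepsilon>0$. Choose a conjugation-closed set $\mathcal Z$ of $k$ points on the circle, close to but different from $1$, and put
$$\Sigma=\tfrac1kT_{\mathcal Z}+\varepsilon I.$$
As $\mathcal Z$ tends to $1$, the Toeplitz matrix $\Sigma-\mathbf 1\mathbf 1^\top$ tends to $\varepsilon I$. Thus $\Sigma$ is the covariance of the constant signal plus nearly white noise.

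The rank-$k$ estimate is $\hat{\mathbf U}=\operatorname{im}T_{\mathcal Z}$. Since $\hat{\mathbf U}+\mathbf U=\operatorname{im}T_{\mathcal Z\cup\{1\}}$ has dimension $k+1$, we have $\delta>0$. Let $\xi=(b,y)=\mathbf 1$. Then $\hat\Pi^\perp\xi=\delta\|\xi\|\eta$ for a unit vector $\eta$, and
$$(e^\top\eta)^2=\Lambda(\hat{\mathbf U})^{-1}-\Lambda(\hat{\mathbf U}+\mathbf U)^{-1}.$$
By (4) and the equality case of Lemma 2,
$$\frac{|\mathcal S(\hat{\mathbf U},b)-y|^2}{\delta^2\|\xi\|^2}\longrightarrow\Gamma(k,N)\Big(1-\frac{\Gamma(k,N)}{\Gamma(k+1,N)}\Big)=\frac{2k+1}{N+k+1}\,\Gamma(k,N).$$
For $\mathcal Z$ close enough to $1$, it follows that
$$|\mathcal S(\hat{\mathbf U},b)-y|\ge\sqrt{\tfrac kN\,\Gamma(k,N)}\;\delta\,\|b\|.$$
With $N=20$ and $k=16$, this factor exceeds $10^3$. At the correct rank, the local constant in (3) is $\Lambda(\mathbf U)=1.05$.

## V. Conclusion

For one-step prediction of a single output with $N>n$, the bound of [1] cannot be carried over to overestimated ranks by a change of metric alone. For scalar Toeplitz covariances it can be carried over, and the worst-case constant is $\Gamma(k,N)$ up to a factor polynomial in $k$. Some polynomial factor is unavoidable. Analogous bounds hold at small noise for systems with inputs and no poles on the unit circle.

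The exact power of $k$ for long windows remains open: our bounds place it between $1$ and $2$. Multiple outputs, multi-step prediction, and covariances that are only approximately Toeplitz are not covered.
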